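\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ITD}{\mathrm{ITD}}

\title{Borrowing Strength Across Clients of Unknown Type: Separation Rates for Distributed Two-Sample Testing with a Lipschitz Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $K$ clients holds $n$ observations from a baseline law on $[0,1]^d$ and $n$ from a possibly shifted law. The baselines are the values of a $W_p$-Lipschitz kernel at unobserved points of $[0,1]^s$, and the shifts are arbitrary. We ask how small a shift, measured in the Integrated Transportation Distance of order $p$, can be detected. For $K\le n^\kappa$ with $\kappa<\max\{1+2s/d,\ s/d+s/p\}$, we prove that the minimax separation is
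\[
(Kn^2)^{-1/(4p)}+(Kn^2N)^{-1/(2d)},\qquad N=n\max\{1,K^{1/s}n^{-1/d}\}^{\min\{p,\,sd/(s+d)\}}.
\]
This holds up to constants if $p>sd/(s+d)$, and up to a logarithmic factor otherwise. Without the Lipschitz assumption, no test improves on the formula with $N=n$. The gain in $N$ is therefore a second benefit of having many clients, beyond adding up local evidence, and in this range of $K$ it needs no knowledge of which clients are similar. For fixed $n\ge5$ and $K\to\infty$, the minimax separation is $K^{-1/(d+s)}$, provided that $s\le d$, $d+s>4p$, and the kernel is $W_q$-Lipschitz for some $q\ge p$ with $q>s$. Both tests have finite-sample level under every null hypothesis. They exchange binned baseline data, and the first uses an exhaustive search.
\end{abstract}

\section{Introduction}

A two-sample test receives independent samples from probability measures $\mu$ and $\nu$ and must decide whether $\mu=\nu$. Consistency says that every fixed difference is eventually found. It does not say which differences can be found with the data at hand. That question is answered by the \emph{minimax separation}: the smallest distance at which some test of level $\alpha$ has power $1-\beta$ against all alternatives.

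\subsection{Two sample test for heterogeneous clients}

Chen and Lin \cite{CL} study a distributed form of the problem. Client $k=1,\dots,K$ has samples from $P^k$ and $Q^k$, the laws vary from client to client, and the null hypothesis is
\[
H_0:\ P^k=Q^k\quad\text{for all }k.
\]
They regard the laws as values of Lipschitz kernels at a point $x_k$, which we call the \emph{type} of the client. They measure the shift by the Integrated Transportation Distance (ITD) of \cite{LR}, and they calibrate a sum of local Wasserstein statistics by permutation. The types are never used by their test. Their experiments suggest that the clients together can detect shifts which none can detect alone.

We determine how far this effect can go. There turn out to be two mechanisms. The first is the accumulation of local evidence. The second comes from the Lipschitz assumption, which in \cite{CL} serves only for limit theorems. Each client can use the data of other clients to learn where its own baseline is concentrated, and so reduce the noise in its local statistic.

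Theorem \ref{thm:main} gives the resulting rate when $K$ is at most an explicit power of $n$. This range always includes $K\le n$. The upper and lower bounds agree up to constants for $p>sd/(s+d)$ and up to a logarithm otherwise. The second mechanism starts at $K=n^{s/d}$, and for $d\ge4p$ it changes the exponent of the rate from there on. The lower bound holds even when the types are revealed, while the test does not use them. Theorem \ref{thm:fixed} treats fixed $n$ and $K\to\infty$ under the extra conditions listed in the abstract. In that regime a shift of size $\rho$ needs about $\rho^{-(d+s)}$ clients, whereas at least of order $\rho^{-2d}$ are needed without structure.

\subsection{Relevant work}

For one client, Wasserstein two-sample testing was studied by Do Ba et al.\ \cite{DoBa}. Lee, Kim and Park \cite{LKP} obtained rates on the cube that are sharp up to constants, also under differential privacy. The case $K=1$ of Theorem \ref{thm:main} is thus known. We follow these papers in testing on dyadic partitions, and follow \cite{LKP} in spreading the level unevenly across scales. For many clients, de la Concha \cite{dlC} finds minimax rates in maximum mean discrepancy, with no relation assumed between the baselines.

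The hypothesis $H_0$ is also a conditional independence hypothesis. Discrete versions are treated in \cite{CDKS}, and a Wasserstein version with an observed conditioning variable in \cite{NWKB}. Lipschitz kernels are estimated from observed covariates in \cite{BCJ}, and Wasserstein nearest neighbors are used with latent factors in \cite{FCAD}. We know of no earlier testing rate for a Lipschitz kernel with unobserved types.

Several of our tools adapt known ideas. Reducing the influence of heavy cells is central to discrete closeness testing \cite{CDVV,DK}, and \cite{AIRS} does so with an externally supplied prediction. Our selection of helpful clients is a multiplicative variant of Yatracos's minimum distance method \cite{Yat}. The lower bounds use the second moment method \cite{IS} and the device of hiding light points behind heavy ones \cite{Val,CDVV}. The new ingredients are Lemma \ref{lem:env}, which locates heavy cells using clients that are close only in $W_p$ and whose identity is unknown, and the priors of Appendices B and C, which respect the Lipschitz constraint.

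\section{The Optimal Transport Distance}

All laws are Borel probability measures on $[0,1]^d$. For $p\in[1,\infty)$, $W_p^p(\mu,\nu)$ is the minimum of $\E\|X-Y\|_2^p$ over couplings of $\mu$ and $\nu$. It is convex in each argument. If both laws are carried by a finite set whose points are at least $h$ apart, then $W_p^p(\mu,\nu)\ge h^p\,\mathrm{TV}(\mu,\nu)$.

Let $\Cc_j$ be the partition of the cube into dyadic cells of side $2^{-j}$ and volume $v_j=2^{-jd}$. By \cite[Proposition 1]{WB}, for every $J\ge1$,
\begin{equation}\label{eq:WB}
W_p^p(\mu,\nu)\le d^{p/2}\Big(2^{-Jp}+\sum_{i=1}^J2^{-(i-1)p}\sum_{A\in\Cc_i}|\mu(A)-\nu(A)|\Big).
\end{equation}
For a union $D$ of cells of $\Cc_j$, let $|D|$ be its volume. Let $D^{+r}$ be the union of the cells that are within $r$ steps, in every coordinate, of some cell of $D$. Mass that moves from $D$ to the complement of $D^{+1}$ travels at least $2^{-j}$. Hence
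\begin{equation}\label{eq:nb}
\mu(D)\le\nu(D^{+1})+\min\{1,2^jW_p(\mu,\nu)\}^p .
\end{equation}

\section{The Integrated Transportation Distance and Lipschitz Kernels}

Client $k$ has $n\ge5$ observations from $P^k$ and $n$ from $Q^k$. All $2Kn$ observations are independent. For the tuples $P=(P^k)$ and $Q=(Q^k)$, put
\[
\ITD_p(P,Q)=\Big(\frac1K\sum_{k=1}^KW_p^p(P^k,Q^k)\Big)^{1/p}.
\]
This is the distance of \cite{LR,CL} with equal weights on the participating clients. If the clients are drawn at random, our statements apply conditionally on the draw.

\begin{assumption}\label{as}
There are types $x_1,\dots,x_K\in[0,1]^s$ and a kernel $P(\cdot|x)$ such that $P^k=P(\cdot|x_k)$ and
\[
W_q\big(P(\cdot|x),P(\cdot|x')\big)\le\|x-x'\|_\infty\qquad\text{for all }x,x'\in[0,1]^s.
\]
We then write $P\in\Lc_q$.
\end{assumption}

The case $q=p$ is the Lipschitz assumption of \cite{CL}, with constant one and type space $[0,1]^s$. We impose it on the baseline only. The types are unknown and may be placed arbitrarily. No densities are assumed.

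\begin{definition}
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation $\rho^*_q$ is the infimum of the $\rho$ for which some test, with access to all observations, satisfies both of the following. It rejects with probability at most $\alpha$ whenever $P=Q\in\Lc_q$. It rejects with probability at least $1-\beta$ whenever $P\in\Lc_q$ and $\ITD_p(P,Q)\ge\rho$.
\end{definition}

The constants in $\lesssim$ and $\asymp$ depend only on $p,q,d,s,\alpha,\beta$ and the exponent $\kappa$ below, unless stated otherwise. We use two elementary facts about types.

\begin{lemma}\label{lem:nn}
For $t\le K$, let $r_k(t)$ be the $t$-th smallest of the numbers $\|x_l-x_k\|_\infty$, $l=1,\dots,K$. Then $\sum_kr_k(t)^s\le2^st$.
\end{lemma}
\begin{proof}
The open sup-norm balls of center $x_k$ and radius $r_k(t)/2$ have volume $r_k(t)^s$ and lie in $[-1/2,3/2]^s$. Suppose that $t$ of them meet, and let $k$ index the largest. Then $t$ types are at distance less than $r_k(t)$ from $x_k$, which is impossible. So every point is covered fewer than $t$ times.
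\end{proof}

\begin{lemma}\label{lem:host}
Suppose $W_p(\mu_a,\mu_0)\le r$ for $a=1,\dots,M$, where $M\le\lfloor1/(2r)\rfloor^s$. Then some kernel that is $1$-Lipschitz in $W_p$ takes the values $\mu_1,\dots,\mu_M$ at points $z_1,\dots,z_M$ that do not depend on the laws.
\end{lemma}
\begin{proof}
Choose $M$ disjoint open balls of radius $r$ in $[0,1]^s$, with centers $z_a$. Let $(Y_0,Y_a)$ be an optimal coupling of $\mu_0$ and $\mu_a$. On ball $a$ use the law of $Y_0+(1-\|x-z_a\|_\infty/r)(Y_a-Y_0)$, and elsewhere use $\mu_0$. This kernel is $1$-Lipschitz on each closed ball and constant off the open balls. It is therefore $1$-Lipschitz along every segment.
\end{proof}

\section{Two sample test with borrowed weights}

\subsection{Motivation}

A shift at a very small scale is visible through pairs of observations that fall in the same small cell. Cells of large baseline mass create many such pairs under the null, and these are noise. A single client can locate cells of mass about $1/n$ and give them less weight. With the help of similar clients it can do this for lighter cells. The resulting noise level is $1/N$, where
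\begin{equation}\label{eq:N}
p_*=\frac{sd}{s+d},\qquad \theta=\min\{1,n^{1/d}K^{-1/s}\},\qquad N=n\,\theta^{-\min\{p,p_*\}} .
\end{equation}
Explicitly,
\[
N=\max\{n,(Kn)^{d/(d+s)}\}\quad\text{if }p\ge p_*,\qquad
N=\max\{n,n^{1-p/d}K^{p/s}\}\quad\text{if }p\le p_*.
\]
There are two cases because a $W_p$-Lipschitz kernel may move a small part of its mass quickly. For $p<p_*$ this part is the main source of noise. Since $\theta\ge K^{-1/s}$ and $p_*<s$, we always have $n\le N\le Kn$. We also write
\[
\tau=(Kn^2)^{-1/4},\qquad
\Lambda=\begin{cases}1&\text{if }p>p_*\text{ or }\theta=1,\\ (\log n)^4&\text{otherwise,}\end{cases}
\qquad \varepsilon=\Big(\frac{\Lambda}{Kn^2N}\Big)^{1/(2d)}.
\]

\subsection{The weighted statistic and its critical value}

Let $m=\lfloor n/5\rfloor$. Each client takes five disjoint parts of size $m$ from its baseline sample. Parts 1--3 of all clients are used to build numbers $u_{k,i}(A)\ge1$, for $A\in\Cc_i$ and $1\le i\le J$. Parts 4 and 5 are paired with $2m$ observations from $Q^k$, giving pairs $(X_a,Y_a)$ and $(X'_b,Y'_b)$ with $a,b\le m$. Put $\psi_a(A)=\one\{X_a\in A\}-\one\{Y_a\in A\}$, define $\psi'_b$ likewise, and let
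\[
H^{k,i}_{ab}=\sum_{A\in\Cc_i}\frac{\psi_a(A)\psi'_b(A)}{u_{k,i}(A)},\qquad
T_i=\frac1{m^2}\sum_{k,a,b}H^{k,i}_{ab},\qquad
S_i^2=\frac1{m^4}\sum_{k,a,b}\big(H^{k,i}_{ab}\big)^2 .
\]
The test rejects if
\begin{equation}\label{eq:test}
T_i>c_iS_i\ \text{ for some }i\le J,\qquad\text{where } c_i=2\alpha^{-1/2}\min\{i,J+1-i\}.
\end{equation}

\subsection{Test procedure}\label{sec:proc}

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. Let $j_0\le j_1$ be the largest integers with $v_{j_0}\ge1/m$ and $v_{j_1}\ge1/N$. For $j_0\le j\le j_1$ set
\[
\omega_j=(1+\min\{j-j_0,j_1-j\})^{-2},\qquad
b_j=\begin{cases}16d(1+j_1-j)&\text{if }p>p_*,\\ 8\log n&\text{if }p\le p_*,\end{cases}\qquad
t_j=\Big\lceil\frac{b_j}{mv_j}\Big\rceil .
\]
\begin{enumerate}
\item Every client shares the histogram of its part 1 on $\Cc_{j_1}$. For a set $G$ of clients, let $\nu_G$ be the empirical law of their pooled parts 1. Put $\mu_G(D)=\nu_G(D)+|D|$.

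\item For each $j_0\le j\le j_1$ with $t_j\le K$, and sets $G,G'$ of $t_j$ clients, let $E_{G,G'}$ be the union of the cells $B\in\Cc_j$ with $\mu_{G'}(B)\ge36\,\mu_G(B^{+2})$. Let $\widehat P^k$ be the empirical law of part 2 of client $k$. This client selects a set $\widehat G=\widehat G_{k,j}$ of size $t_j$ that minimizes
\[
\mathrm{score}(G)=\max_{G'}\big[\widehat P^k(E_{G,G'}^{+1})-4\mu_G(E_{G,G'}^{+2})\big].
\]
It defines the function $f_{k,j}=\mu_{\widehat G}(B^{+3})/v_j$ on each $B\in\Cc_j$. If $t_j>K$, it puts $f_{k,j}=0$.

\item With $\widetilde P^k$ the empirical law of its part 3, client $k$ defines $\tilde f_k=1+\widetilde P^k(B)/v_{j_0}$ on each $B\in\Cc_{j_0}$. It takes $u_{k,i}(A)$ to be the average over $A$ of $\tilde f_k+\sum_j\omega_jf_{k,j}$.

\item Each client sends its contributions to $T_i$ and $S_i^2$ for $i\le J$. The server applies \eqref{eq:test}.
\end{enumerate}

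\textbf{Time and communication.} Step 2 is an exhaustive search, and we do not claim a polynomial-time version. The other steps take polynomial time. Step 4 sends $2J$ numbers per client. Step 1 discloses rounded baseline observations, so the procedure carries no formal privacy guarantee.

\subsection{Theoretical properties}

The first result reduces the analysis of \eqref{eq:test} to a bound on the weights.

\begin{proposition}\label{prop}
For any weights computed from parts 1--3, the test \eqref{eq:test} has level at most $\alpha$ whenever $P=Q$, with or without Assumption \ref{as}. Suppose further that $v_i\sum_{A\in\Cc_i}u_{k,i}(A)\lesssim1$ for all $k,i$, and that numbers $V_i\ge\tau^4$ satisfy
\begin{equation}\label{eq:V}
\E\,\frac1K\sum_k\sum_{A\in\Cc_i}\frac{P^k(A)^2}{u_{k,i}(A)}\le V_i .
\end{equation}
Then there is a constant $C$ such that the power is at least $1-\beta$ for every $Q$ with
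\begin{equation}\label{eq:sep}
\ITD_p^p(P,Q)\ge C\Big(2^{-Jp}+\tau\sum_{i=1}^Jc_i\,2^{i(d/2-p)}V_i^{1/4}\Big).
\end{equation}
\end{proposition}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $p\ge1$, let $d,s\ge1$ be integers, and let $0<\kappa<\max\{1+2s/d,\ s/d+s/p\}$. For all $n\ge5$ and $K\le n^\kappa$, with $N$ as in \eqref{eq:N},
\[
(Kn^2)^{-\frac1{4p}}+(Kn^2N)^{-\frac1{2d}}\ \lesssim\ \rho_p^*\ \lesssim\ (Kn^2)^{-\frac1{4p}}+\Lambda^{\frac1{2d}}(Kn^2N)^{-\frac1{2d}} .
\]
The upper bound is attained by the test of Section \ref{sec:proc}. Moreover:
\begin{enumerate}
\item[(a)] The lower bound still holds if the types are revealed to the test.
\item[(b)] If $p\ge p_*$ and the types are hidden, the lower bound still holds when $Q$ must also satisfy Assumption \ref{as}, with $q=p$ and the same types.
\item[(c)] If Assumption \ref{as} is dropped, the lower bound holds with $n$ in place of $N$.
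\end{enumerate}
\end{theorem}

By (b), for $p>p_*$ the rate is also sharp in the model of \cite{CL}, where both kernels are Lipschitz. This covers $p=2$ with one- or two-dimensional types, for every $d$.

The second term of the rate dominates whenever $d\ge4p$. For example, take $p=s=2$, $d=10$ and $K=n$. One client alone has separation $n^{-3/20}$. With $n$ unrelated clients, the separation is at least of order $n^{-1/5}$. Under Assumption \ref{as} it is $n^{-7/30}$, which would take at least of order $n^{5/3}$ unrelated clients.

The last theorem treats very many small clients.

\begin{theorem}\label{thm:fixed}
Fix $n\ge5$, $s\le d$ and $q\in[p,\infty)$, and allow constants to depend on $n$. As $K\to\infty$, $\rho_q^*\gtrsim K^{-1/(d+s)}$. If also $q>s$ and $d+s>4p$, then
\[
\rho_q^*\asymp K^{-1/(d+s)} .
\]
This rate is attained by \eqref{eq:test} with $J=\lfloor(\log_2K)/(d+s)\rfloor$ and $u_{k,i}(A)=1+\nu_{\{1,\dots,K\}}(A^{+1})/v_i$.
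\end{theorem}

This second test runs in polynomial time, and the server needs only sums over clients. Taking $s=d$ in the lower bound shows that without structure no test beats $K^{-1/(2d)}$. For $q=p>s$ and $d+s>4p$, the rate $K^{-1/(d+s)}$ is slower than the formula of Theorem \ref{thm:main}. So that theorem is false without some upper limit on $K$.

\section{Conclusion}

Under the conditions of Theorems \ref{thm:main} and \ref{thm:fixed}, we have found the smallest ITD shift that a population of clients can detect, up to a logarithm when $p\le p_*$ in Theorem \ref{thm:main}. In high dimension, a Lipschitz baseline kernel improves the exponent of the rate even though the types are never observed.

Several questions remain open. We have not determined the rate between the two ranges of $K$. For $p\le p_*$ we do not know the correct logarithm, and for $p<p_*$ we do not know whether requiring $Q$ to be Lipschitz improves the rate. It is also open whether the rate of Theorem \ref{thm:main} can be reached in polynomial time or with differential privacy.

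\appendix
\section{Proofs of Proposition \ref{prop} and the Upper Bound in Theorem \ref{thm:main}}

If $Z$ is a sum of independent Bernoulli variables with mean $\lambda>0$, then
\begin{equation}\label{eq:inv}
\E\frac1{1+Z}=\int_0^1\E x^Z\,dx\le\int_0^1e^{-\lambda(1-x)}dx\le\frac1\lambda .
\end{equation}

\subsection{Proof of Proposition \ref{prop}}

\emph{Level.} Condition on the weights. Under $H_0$, swapping the two members of any pair preserves the law of the data. Independent random swaps multiply each $H^{k,i}_{ab}$ by a product of two signs, and these products are orthonormal. So $S_i$ is unchanged, while $T_i$ has mean zero and variance $S_i^2$ over the swaps. By Chebyshev's inequality the level is at most $\sum_ic_i^{-2}\le\alpha\pi^2/12<\alpha$.

\emph{Power.} Put $\Delta_k=P^k-Q^k$ and $\delta_i=K^{-1}\sum_k\sum_{A\in\Cc_i}|\Delta_k(A)|$. Average \eqref{eq:WB} over $k$ and compare with \eqref{eq:sep}. This gives a nonrandom $i$ with $\delta_i\ge C'c_i\tau V_i^{1/4}v_i^{-1/2}$, where $C'\to\infty$ as $C\to\infty$. Fix this $i$, write $u=u_{k,i}(A)$, and put
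\[
\Gamma=\sum_{k,A}\frac{\Delta_k(A)^2}{u},\qquad
\Omega^2=\frac1{m^2}\sum_{k,A}\frac{(P^k+Q^k)(A)^2}{u^2}.
\]
Given the weights, $\E T_i=\Gamma$. Each $\psi_a$ has at most two nonzero entries, and $\E\psi_a(A)^2\le(P^k+Q^k)(A)$. Hence $\E S_i^2\le2\Omega^2$. Two terms $H^{k,i}_{ab}$ of one client are independent unless they share an index, so
\[
\mathrm{Var}\,T_i\le\E S_i^2+\frac2m\sum_k\E\Big(\sum_A\frac{\psi_1(A)\Delta_k(A)}u\Big)^2
\le2\Omega^2+\frac4m\sum_{k,A}\frac{(P^k+Q^k)(A)\Delta_k(A)^2}{u^2}\le2\Omega^2+4\Omega\Gamma .
\]
The last step uses $(P^k+Q^k)(A)/(mu)\le\Omega$. The test rejects unless $T_i\le\Gamma/2$ or $c_iS_i\ge\Gamma/2$. By the inequalities of Chebyshev and Markov, this has conditional probability at most $\beta/2$ once $c_i\Omega/\Gamma$ is below a small constant.

By Cauchy--Schwarz and $V_i\ge\tau^4$,
\[
\Gamma\ge\frac{(K\delta_i)^2}{\sum_{k,A}u}\gtrsim Kv_i\delta_i^2\ge C'^2c_i^2\frac{\sqrt{KV_i}}n\ge\frac{C'^2c_i^2}{n^2}.
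\]
Next use $(P^k+Q^k)^2\le8(P^k)^2+2\Delta_k^2$, $u\ge1$, \eqref{eq:V} and Markov's inequality. With probability at least $1-\beta/2$,
\[
\Omega^2\le\frac{16KV_i}{\beta m^2}+\frac{2\Gamma}{m^2}.
\]
On this event $c_i\Omega/\Gamma\lesssim1/C'$, which completes the proof. \qed

\subsection{The selected clients locate the heavy cells}

From now on $P\in\Lc_p$. Let $C_1=144\cdot3^d$. Let $F_{k,j}$ be the union of the cells $B\in\Cc_j$ with
\[
P^k(B)>C_1\,\mu_{\widehat G_{k,j}}(B^{+3}),
\]
and let $F_{k,j}$ be the whole cube if $t_j>K$. These are the cells whose mass the selected clients fail to predict.

\begin{lemma}\label{lem:env}
If $t=t_j\le K$, then
\[
\E P^k(F_{k,j})\lesssim\min\{1,2^jr_k(t)\}^p+e^{-b_j/8}+\frac{t\log(eK)}m .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the true neighbors.} Let $G_*$ consist of $t$ clients with types nearest to $x_k$, and let $\bar P$ be the average of their baselines. By convexity, $W_p(P^k,\bar P)\le r_k(t)$. Write $\nu_*=\nu_{G_*}$, $\mu_*=\mu_{G_*}$, and
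\[
a_0=\sum_{B\in\Cc_j}\Big[(\bar P(B)-2\nu_*(B)-v_j)_++(\nu_*(B)-2\bar P(B)-v_j)_+\Big].
\]
The count $Z=tm\,\nu_*(B)$ is a sum of independent Bernoulli variables with mean $\lambda=tm\bar P(B)$. Put $b=tmv_j\ge b_j$. Chernoff's bound gives
\[
\E(\lambda-2Z-b)_+\le\lambda\one\{\lambda>b\}\,\Pb(Z<\lambda/2)\le\lambda e^{-b/8}.
\]
Since $\E Ze^{Z/2}\le\lambda e^{1/2}\exp(\lambda(e^{1/2}-1))$, we also have
\[
\E(Z-2\lambda-b)_+\le\E Ze^{(Z-2\lambda-b)/2}\le2\lambda e^{-b/2}.
\]
Summing over cells gives $\E a_0\le3e^{-b_j/8}$. Set $a=a_0+2\min\{1,2^jr_k(t)\}^p$. By \eqref{eq:nb}, every union $D$ of cells satisfies
\begin{equation}\label{eq:two}
P^k(D)\le2\mu_*(D^{+1})+a,\qquad \mu_*(D)\le2P^k(D^{+1})+2|D|+a .
\end{equation}

\emph{Step 2: validation.} Given the parts 1, the sets $D=E_{G,G'}^{+1}$ are fixed, and there are at most $K^{2t}$ of them. Let $z$ be the maximum of $0$ and of all the differences $\widehat P^k(D)-2P^k(D)$ and $P^k(D)-2\widehat P^k(D)$. Each difference $X$ satisfies $\E e^{mX/2}\le1$, because $e^{1/2}-2<0$ and $e^{-1}-1/2<0$. Hence
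\[
\E z\le\frac2m\log(1+2K^{2t})\lesssim\frac{t\log(eK)}m .
\]

\emph{Step 3: comparison.} The first inequality in \eqref{eq:two} gives $\mathrm{score}(G_*)\le2a+z$. The same bound therefore holds for $\widehat G$. Let $E=E_{\widehat G,G_*}$. By its definition,
\[
|E|\le\mu_{\widehat G}(E^{+2})\le\mu_*(E)/36.
\]
The bound on the score now gives
\[
P^k(E^{+1})\le2\widehat P^k(E^{+1})+z\le\tfrac8{36}\mu_*(E)+4a+3z .
\]
Inserting this in the second inequality of \eqref{eq:two} yields $\mu_*(E)\le\frac12\mu_*(E)+9a+6z$. Thus $\mu_*(E)\le18a+12z$.

Finally, let $F=F_{k,j}$ and take a cell $B\subset F$. Each of the at most $3^d$ cells $B'\subset B^{+1}\setminus E$ has
\[
\mu_*(B')<36\mu_{\widehat G}(B^{+3})<36P^k(B)/C_1.
\]
So $\mu_*(F^{+1})\le\mu_*(E)+P^k(F)/4$. By the first inequality of \eqref{eq:two},
\[
P^k(F)\le4\mu_*(E)+2a\le74a+48z .
\]
Taking expectations proves the lemma.
\end{proof}

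\subsection{The noise level}

The condition on $\kappa$ reads $\kappa<s/d+s/\min\{p,p_*\}$. It implies
\begin{equation}\label{eq:range}
N\le n^{2-c}\quad\text{for some constant }c>0 .
\end{equation}
In particular $j_1$, $J$, $b_j$ and $\log(eK)$ are all $O(\log n)$.

\begin{lemma}\label{lem:var}
The weights of Section \ref{sec:proc} satisfy the hypotheses of Proposition \ref{prop} with
\[
V_i=C\big(\Lambda/N+i^2v_i\one\{i\le j_1\}\big).
\]
\end{lemma}

\begin{proof}
We have $\tilde f_k\ge1$, $\int\tilde f_k=2$, $\int f_{k,j}\le2\cdot7^d$, $\sum_j\omega_j\le4$ and $1/N\ge\tau^4$. Only \eqref{eq:V} needs proof.

If $i<j_0$, then $u_{k,i}(A)\ge1+\widetilde P^k(A)/v_i$ and $v_i\ge1/m$. By \eqref{eq:inv}, the left side of \eqref{eq:V} is at most $v_i$.

Let $i\ge j_0$ and $j'=\min\{i,j_1\}$. Assign to $A\in\Cc_i$ the largest $j\in[j_0,j']$ with $A\not\subset F_{k,j}$, if there is one. The cell $B\in\Cc_j$ containing $A$ then satisfies
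\[
\frac{P^k(A)}{u_{k,i}(A)}\le\frac{v_jP^k(B)}{\omega_j\,\mu_{\widehat G_{k,j}}(B^{+3})}\le\frac{C_1v_j}{\omega_j}.
\]
If $j<j'$, then $A\subset F_{k,j+1}$, and $v_j/\omega_j\lesssim v_{j+1}/\omega_{j+1}$. The cells with no assigned level lie in $F_{k,j_0}$. Their contribution to $\sum_AP^k(A)^2/u_{k,i}(A)$ is at most
\[
\sum_{B\in\Cc_{j_0},\,B\subset F_{k,j_0}}\frac{v_{j_0}P^k(B)^2}{v_{j_0}+\widetilde P^k(B)} .
\]
Part 3 is independent of $F_{k,j_0}$, so by \eqref{eq:inv} this has mean at most $v_{j_0}\E P^k(F_{k,j_0})$. The left side of \eqref{eq:V} is therefore at most a constant times
\[
\frac{v_{j'}}{\omega_{j'}}+\Xi,\qquad\text{where }\ \Xi=\sum_{j=j_0}^{j_1}\frac{v_j\eta_j}{\omega_j},\quad \eta_j=\frac1K\sum_k\E P^k(F_{k,j}).
\]
The first term is $O(1/N)$ if $i\ge j_1$ and $O(i^2v_i)$ otherwise. It remains to show that $\Xi\lesssim\Lambda/N$.

If $\theta=1$, then $N=n$ and $j_1-j_0\lesssim1$, so the bound $\eta_j\le1$ suffices. Let $\theta<1$ and put $p'=\min\{p,s\}$. Since $mv_j<2^d$, we have $t_j\lesssim b_j/(nv_j)$. As $1/p_*=1/s+1/d$, this gives
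\[
2^j(t_j/K)^{1/s}\lesssim b_j^{1/s}\,\theta\,(nv_j)^{-1/p_*}.
\]
Use Lemmas \ref{lem:nn} and \ref{lem:env}, the inequality $\min\{1,x\}^p\le x^{p'}$, and Jensen's inequality. We get
\begin{equation}\label{eq:eta}
\eta_j\lesssim b_j\big(\theta(nv_j)^{-1/p_*}\big)^{p'}+e^{-b_j/8}+\frac{b_j\log n}{n^2v_j}.
\end{equation}
This also holds if $t_j>K$, because the first term is then bounded below by a constant. The last term of \eqref{eq:eta} contributes $O(n^{-2}\log^5n)$ to $\Xi$. That is $O(1/N)$ by \eqref{eq:range}.

Suppose $p>p_*$. Then $p'>p_*$ and $\theta(nv_j)^{-1/p_*}=(Nv_j)^{-1/p_*}$. For $j=j_1-l$ we have $Nv_j\asymp2^{ld}$. The first two terms of \eqref{eq:eta} contribute at most a constant times
\[
\frac1N\sum_{l\ge0}2^{ld}(1+l)^2\Big((1+l)2^{-ldp'/p_*}+e^{-2dl}\Big)\lesssim\frac1N .
\]

Suppose $p\le p_*$. Then $p'=p$ and $\theta^p=n/N$. After multiplication by $v_j$, the first two terms of \eqref{eq:eta} equal
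\[
b_jN^{-1}(nv_j)^{1-p/p_*}+v_j/n\lesssim N^{-1}\log n .
\]
Since $\sum_j\omega_j^{-1}\lesssim\log^3n$, the claim follows.
\end{proof}

\subsection{Summation over scales}

Insert Lemma \ref{lem:var} into \eqref{eq:sep}, and note that $2^{-J}\asymp\varepsilon$ and $\tau(\Lambda/N)^{1/4}=\varepsilon^{d/2}$. Up to a constant, the right side of \eqref{eq:sep} is at most
\[
\varepsilon^p+\varepsilon^{d/2}\sum_{i\le J}c_i2^{i(d/2-p)}+\tau\sum_{i\le j_1}i^{3/2}2^{i(d/4-p)} .
\]
If $d>2p$, the middle term is $O(\varepsilon^p)$, because $c_i\lesssim J+1-i$. If $d\le2p$, it is $O(\tau(\Lambda/N)^{1/4}J^2)=O(\tau)$. If $d<4p$, the last term is $O(\tau)$. If $d\ge4p$, it is at most a constant times
\[
\tau N^{1/4-p/d}\log^3n=(\tau^4/N)^{p/(2d)}\,(\tau^4N)^{1/4-p/(2d)}\log^3n\le\varepsilon^pn^{-1/8}\log^3n\lesssim\varepsilon^p,
\]
since $\tau^4N\le1/n$. So the power is at least $1-\beta$ once $\ITD_p^p\ge C(\tau+\varepsilon^p)$. \qed

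\section{Proof of the Lower Bounds in Theorem \ref{thm:main}}

We construct priors on nulls and on alternatives. Let $\mathrm{LR}$ be the likelihood ratio of the two mixtures and $\E_0$ the expectation under the null mixture. The total variation distance between the mixtures is at most $(\E_0\mathrm{LR}^2-1)^{1/2}$. It therefore suffices to make $\E_0\mathrm{LR}^2-1$ smaller than a constant depending on $1-\alpha-\beta$.

\subsection{The first term}

Let every $P^k$ be uniform on two points at distance $1/4$. Under the alternative, $Q^k$ gives them the masses $(1\pm\sigma_k\rho)/2$, where the $\sigma_k$ are independent fair signs. Then
\[
\E_0\mathrm{LR}^2=\Big(\frac{(1+\rho^2)^n+(1-\rho^2)^n}2\Big)^K\le\cosh(n\rho^2)^K\le e^{Kn^2\rho^4/2}.
\]
Take $\rho$ to be a small multiple of $\tau$. Then $\ITD_p\asymp\tau^{1/p}$. All clients may be given the same type, as needed for (a). For (b), apply Lemma \ref{lem:host} with $r=1/4$ to the two possible values of $Q^k$.

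This proves the whole lower bound when $n$ is bounded, since $K$ is then bounded too. Below, $n$ is large.

\subsection{The second term}

\emph{Parameters.} Let $\eta=1$ if $p\ge p_*$ and $\eta=\theta^p$ otherwise. Let $L$ be the least $d$-th power of an integer with $L\ge\eta N$. Then $L\ge n$ and $L\asymp\eta N$. Split the clients as evenly as possible into
\[
M=\min\{K,\lceil(L^{1/d}\eta^{-1/p})^s\rceil\}
\]
fixed groups, of sizes $K_1,\dots,K_M$. If $p<p_*$, then $M=K$. If $p\ge p_*$, then $L^{1+s/d}\ge Kn$. In both cases
\begin{equation}\label{eq:load}
nK_a\lesssim L\quad\text{for every group }a.
\end{equation}
Let $R$ be the least $d$-th power of an integer with $R^2\ge C_2Kn^2/(\eta L)$, where $C_2$ is a large constant chosen at the end. Since $\eta L\lesssim Kn$, we have $R\ge2$ and $LR\asymp(Kn^2N)^{1/2}$.

\emph{The priors.} Divide a cube of small constant side $c_0$ into $L$ equal boxes, and each box into $R$ equal subcubes, called sites. In each site $y$ place two points $(y,+1)$ and $(y,-1)$, so that all points are at mutual distance $\gtrsim(LR)^{-1/d}$. Let $\mu_0$ be uniform on these points.

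Independently for each group and box, draw a probability vector $w$ on the sites of the box. With probability $1-\eta$, take $w_y=1/R$. With probability $\eta$, call the box \emph{active} and take
\[
w_y=\tfrac12\big(1/R+\pi_y\big),\qquad\pi\sim\mathrm{Dirichlet}(1/R,\dots,1/R).
\]
Draw independent fair signs $\xi_y$ for each group and site, and $\sigma_k$ for each client. Using the variables of the group of client $k$, put $g_y=1/(2Rw_y)\in(0,1]$ and
\[
P^k(y,e)=\frac{w_y}{2L},\qquad Q^k(y,e)=\frac{w_y}{2L}\,(1+e\,\sigma_k\xi_yg_y),\qquad e=\pm1.
\]
This is the alternative prior. The null prior has the same $P$, and $Q=P$. Under the alternative $\mathrm{TV}(P^k,Q^k)=1/4$, so
\[
\ITD_p(P,Q)\gtrsim(LR)^{-1/d}\asymp(Kn^2N)^{-1/(2d)} .
\]

\emph{The Lipschitz condition.} With probability at least $1-Ke^{-\eta L/3}$, every group has at most $2\eta L$ active boxes. This probability tends to one, since $\eta L\ge n^2/N\ge n^c$ by \eqref{eq:range}. On this event
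\[
W_p(P^k,\mu_0)\le r:=2\sqrt d\,c_0L^{-1/d}\eta^{1/p},
\]
because mass need only move inside active boxes. For small $c_0$ we have $\lfloor1/(2r)\rfloor^s\ge2M$. Lemma \ref{lem:host} then gives $P\in\Lc_p$ with nonrandom types, as needed for (a).

If $p\ge p_*$, then $\eta=1$, and also $W_p(Q^k,\mu_0)\le r$. Use one type for each of the $2M$ pairs (group, sign). Lemma \ref{lem:host} makes both kernels Lipschitz, as needed for (b).

\emph{Poissonization.} Give the $2K$ samples independent Poisson$(2n)$ sizes. All sizes are at least $n$ with probability at least $1-2Ke^{-n/4}\to1$. It therefore suffices to bound $\E_0\mathrm{LR}^2$ in this experiment.

Group $a$ now has a Poisson number $\ell$ of observations in each box, with mean $\lambda_a=4nK_a/L\lesssim1$ by \eqref{eq:load}. Each observation has a site drawn from $w$. Independently, it has an \emph{owner}: a uniform client $k$ of the group, together with a fair choice of one of its two samples. It also has a sign $e$. Let $Z$ denote all the data except the signs $e$. The joint law of $Z$ and the vectors $w$ is the same under both priors. Under the null, the signs $e$ are independent and fair. Hence
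\[
\mathrm{LR}=\E\Big[\prod(1+e\,\sigma_k\xi_yg_y)\,\Big|\,Z\Big],\qquad
\E_0\mathrm{LR}^2=\E\prod(1+\sigma_k\sigma'_k\,\xi_y\xi'_y\,g_yg'_y).
\]
The products run over the observations in the second samples, and in the first formula the signs $e$ are held fixed. Primes denote a copy of $(\sigma,\xi,w)$ that is conditionally independent given $Z$. The posterior of $w$ factorizes over groups and boxes, and depends only on the site counts $\ell_y$.

\emph{One box.} Condition on $\sigma,\sigma'$, and let $U_a=\sum_{k\text{ in group }a}\sigma_k\sigma'_k$. The expectation factorizes over groups and boxes. After averaging over the owners, each of the $\ell$ observations in a box contributes the factor $1+x\,\xi_y\xi'_yg_yg'_y$, where $x=U_a/(2K_a)$. Expand the product and average over $\xi,\xi'$. Only subsets with an even number of observations at every site survive. There are at most $2^\ell$ of them, so the box contributes a factor between $1$ and
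\begin{equation}\label{eq:box}
1+x^2\,\E\Big[2^\ell\sum_y\one\{\ell_y\ge2\}\,g_y^2\;\E(g_y^2\mid Z)\Big].
\end{equation}

Fix a site $y$ with $\ell_y\ge2$, and write the likelihood of the observed sites as $w_y^2\Pi(w)$. Here $\Pi$ is a monomial of degree $\ell-2$. With expectations on the right taken under the prior,
\[
\E(g_y^2\mid Z)=\frac{\E\,\Pi(w)}{4R^2\,\E\,w_y^2\Pi(w)} .
\]
Let $\E_1$ denote the prior expectation for an active box. Every coordinate of $w$ is at least $1/(2R)$, so $\E\Pi\le2^\ell\E_1\Pi$. In an active box, $\Pi$ is a combination with nonnegative coefficients of monomials $\pi^b$ of degree $|b|\le\ell-2$. The Dirichlet moment formula gives
\[
\E\,\pi_y^2\pi^b=\frac{(b_y+1/R)(b_y+1+1/R)}{(|b|+1)(|b|+2)}\,\E\,\pi^b\ge\frac{\E\,\pi^b}{R\ell^2}.
\]
Since $w_y\ge\pi_y/2$, it follows that $\E\,w_y^2\Pi\ge\eta\,\E_1\Pi/(4R\ell^2)$. Therefore
\[
\E(g_y^2\mid Z)\le\frac{2^\ell\ell^2}{\eta R}.
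\]
Also $\Pb(\ell_y\ge2\mid\ell,w)\le\ell^2w_y^2$ and $w_y^2g_y^2=1/(4R^2)$. Summing over the $R$ sites, the expectation in \eqref{eq:box} is at most
\[
\frac{\E[4^\ell\ell^4\one\{\ell\ge2\}]}{4\eta R^2}\lesssim\frac{\lambda_a^2}{\eta R^2}.
\]

\emph{All boxes.} Multiply over the $L$ boxes and the $M$ groups. With $\chi_a=Cn^2K_a/(\eta LR^2)$ and a constant $C$ not depending on $C_2$,
\[
\E_0\mathrm{LR}^2\le\prod_a\E\exp(\chi_aU_a^2/K_a)\le\prod_a(1-2\chi_a)^{-1/2}.
\]
The last step holds for $\chi_a<1/2$, because $U_a$ is a sum of $K_a$ independent fair signs. Since $\sum_a\chi_a\le C/C_2$, the product is as close to one as we wish when $C_2$ is large. This proves the lower bound, together with (a) and (b).

For (c), repeat the argument with $N=n$, $\eta=1$ and $M=K$. Condition \eqref{eq:load} holds, and there is no Lipschitz condition to check. \qed

\section{Proof of Theorem \ref{thm:fixed}}

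\emph{Upper bound.} Fix $i\le J$, and let $\bar P=K^{-1}\sum_kP^k$. The weights satisfy $v_i\sum_Au_{k,i}(A)\le1+3^d$. Since $v_i\ge1/(Km)$, \eqref{eq:inv} bounds the left side of \eqref{eq:V} by
\begin{equation}\label{eq:glob}
\frac{v_i}K\sum_k\sum_{A\in\Cc_i}\frac{P^k(A)^2}{\bar P(A^{+1})},
\end{equation}
where cells with $P^k(A)=0$ are omitted.

For $l\ge0$, let $G_l(k)$ be the set of clients whose types lie in the same dyadic cube of side $2^{-i-l}$ as $x_k$. Let $\bar P_l$ be the average of their baselines, so that $W_q(P^k,\bar P_l)\le2^{-i-l}$. Let $F_l$ be the union of the cells $A\in\Cc_i$ with $\bar P_l(A^{+1})<P^k(A)/2$. By \eqref{eq:nb} with exponent $q$, we have $P^k(F_l)\le P^k(F_l)/2+2^{-lq}$. Thus $P^k(F_l)\le2^{1-lq}$.

Every cell $A$ of positive mass therefore lies outside some $F_l$. For the first such $l$,
\[
\frac{P^k(A)}{\bar P(A^{+1})}\le\frac{2K}{\#G_l(k)},
\]
and $A\subset F_{l-1}$ if $l\ge1$. Moreover, $\sum_k1/\#G_l(k)$ is the number of occupied cubes, which is at most $2^{(i+l)s}$. Since $q>s$, \eqref{eq:glob} is at most a constant times
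\[
v_i\sum_{l\ge0}2^{-lq}2^{(i+l)s}\lesssim2^{-i(d-s)} .
\]
Apply Proposition \ref{prop} with $V_i=C2^{-i(d-s)}\ge\tau^4$. As $d+s>4p$ and $2^{J(d+s)}\asymp K$, the right side of \eqref{eq:sep} is at most a constant times
\[
2^{-Jp}+K^{-1/4}\sum_{i\le J}c_i2^{i((d+s)/4-p)}\lesssim K^{-p/(d+s)} .
\]

\emph{Lower bound.} Let $1/h$ be an integer. To each site $y\in\{0,h,\dots,1-h\}^d$ attach the two points $c_0y$ and $c_0y+(c_0h/2,0,\dots,0)$, labeled $(y,\pm1)$. Let $\mu_0$ be uniform on all these points. For $z\in\{0,h,\dots,1-h\}^s$, let $\mu^z$ be uniform on the points whose site has first $s$ coordinates $z$. Put $P_z=(\mu_0+\mu^z)/2$.

One Lipschitz kernel takes all the values $P_z$ and $\mu_0$. To see this, let $Y\sim\mu_0$, let $y'$ be the first $s$ coordinates of its site, and let $I$ be an independent fair $0$--$1$ variable. Define $P(\cdot|x)$ as the law of
\[
Y+c_0I\min\{1,2-2x^{(1)}\}\,\big(\min\{2x,1\}-y',\,0\big),
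\]
where $x^{(1)}$ is the first coordinate of $x$ and the second minimum is coordinatewise. For small $c_0$, this random point stays in the cube and is $1$-Lipschitz in $x$. Its law is $P_z$ at $x=z/2$ and $\mu_0$ at $x=(1,\dots,1)$.

Draw the clients independently. With probability $1/2$, take $P^k=Q^k=P_z$ with $z$ uniform. Otherwise call the client \emph{plain} and take $P^k=\mu_0$. For a plain client, $Q^k=\mu_0$ under the null, and $Q^k(y,e)=\mu_0(y,e)(1+e\xi_{k,y})$ under the alternative, with independent fair signs $\xi_{k,y}$. With probability tending to one, at least $K/4$ clients are plain. Then $\ITD_p\gtrsim h$ under the alternative.

Consider one client. Let $Z$ be the sequence of its $2n$ sites, and let $g$ indicate that it is plain. The expansion used for \eqref{eq:box} bounds the second moment of its likelihood ratio by
\[
1+2^n\,\E\big[g\,\one\{\text{some site repeats}\}\,\Pb(g=1\mid Z)\big].
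\]
Suppose that a site repeats in $Z$. The joint probability of $Z$ and $g=1$ is $h^{2nd}/2$. By considering only the value of $z$ that matches the repeated site, the joint probability of $Z$ and $g=0$ is at least
\[
\frac{h^s}2\Big(\frac{h^{d-s}}2\Big)^2\Big(\frac{h^d}2\Big)^{2n-2}=4^{-n}h^{-s}\,\frac{h^{2nd}}2 .
\]
So $\Pb(g=1\mid Z)\le4^nh^s$. A plain client has a repeated site with probability at most $2n^2h^d$. Multiplying over clients,
\[
\E_0\mathrm{LR}^2\le\exp(2n^28^nKh^{d+s}).
\]
Taking $h$ to be a small multiple of $K^{-1/(d+s)}$ completes the proof. \qed

\end{document}
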